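# A Short Convergence Proof for Gallager's Distributed Routing Algorithm with Non-Separable Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an energy-constrained sensor network, the links at a node draw on one power budget, so the routing cost is not a sum of independent link costs. Zhang, Kurose, Liu, Towsley and Zink showed that Gallager's distributed routing algorithm still converges to the minimum cost in this setting. Their result applies to a loop-free initial routing of finite cost, and to a smooth convex cost that has positive partial derivatives and tends to infinity at the capacity boundary. We give a short, self-contained proof under the same assumptions. A cycle decomposition shows that the cost decreases, and a telescoping sum of marginal costs shows that its limit is optimal. Nodes without traffic need no separate analysis, and no continuity property of the algorithm is used. On a network with $N$ nodes and link set $\mathcal L$, the proof allows every positive step size up to $[MN^2|\mathcal L|]^{-1}$, where $M$ bounds the second derivatives of the cost on a sublevel set containing the initial flow. This range includes the original value $[MN^7]^{-1}$.

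## I. Introduction

A node of a wireless sensor network spends energy on collecting data, receiving it and sending it on. Zhang *et al.* [1] reduce the problem of dividing this energy to a routing problem with fixed demands and a convex cost. They solve that problem with Gallager's algorithm [2], in which every node repeatedly moves traffic toward its outgoing link of least marginal cost. Their main result, Theorem 6.4 of [1], states that the cost converges to its minimum.

The proof in [1] follows [2] and consists of seven lemmas, resting on four earlier theorems. Two difficulties account for its length. First, all nodes update at once, so a node chooses its step for one traffic rate and applies it to another. Second, the update divides by the traffic rate and need not be continuous. A node without traffic can change its routes with no effect on the cost, so an iteration that makes no progress need not be at an optimum.

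We resolve each difficulty with one inequality. For the first, we decompose the change in flow into cycles. This bounds the change in terms of the *smaller* of the old and new rates at each node, and descent follows from the Cauchy–Schwarz inequality. For the second, we track the sum of the marginal costs of all nodes. This sum registers an improvement at a node whether or not the node carries traffic.

Our assumptions are those used in [1]: a smooth convex barrier cost, positive marginal link costs, and a loop-free start of finite cost. Beyond elementary calculus, convexity and compactness, the proof uses no outside result.

Section II discusses earlier work, and Section III fixes the model. Section IV states the algorithm and the theorem, whose complete proof occupies Appendices A and B. Section V adds a convergence rate, an extension to several destinations, and an example showing that positivity of the marginal costs cannot be dropped. Section VI concludes.

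## II. Related Work

The algorithm, its blocking rule and its first convergence proof are due to Gallager [2], who treated sums of link costs. In [1], that proof is adapted to costs that couple the links. These are the closest works to ours, and theirs is the simplest earlier proof for this update rule that we know. Bertsekas, Gafni and Gallager [3] scale the updates by second derivatives. Xi and Yeh [4] develop scaled projection algorithms for joint routing and power control.

Several of our ingredients are borrowed. The loop-freedom argument of Appendix A is Gallager's. Identity (B1) underlies the optimality condition and the first-order descent calculation in [1], [2]. In Markov decision theory it is known as the performance difference lemma [5]. Agarwal *et al.* [6, Section 5.3] apply that lemma with a freely chosen starting distribution and telescope the resulting values, in their analysis of natural policy gradient with fixed rewards. Lemma 8.3 uses the same idea with link costs that change at every iteration. The decomposition of a circulation into cycles is classical [7].

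Our proof departs from that of [1] in three ways: a) one cycle argument replaces the separate estimates of traffic propagation in Lemmas 13.2–13.4; b) a telescoping sum replaces both the three-case neighborhood analysis of Lemma 13.6 and the global convergence theorem quoted as Lemma 13.7; c) we never differentiate with respect to the routing variables, so the differentiability results of Theorems 5.1 and 6.1 are not needed.

## III. System Model and Problem Formulation

Table I collects the main symbols. A prime marks the value of a quantity after one iteration.

TABLE I. NOTATIONS

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\odot$ | sink | $c_{ik}$ | marginal cost of link $(i,k)$ |
| $R_i$ | demand at $i$ | $v_i$ | marginal cost from $i$ to $\odot$ |
| $\phi_{ik}$ | routing fraction | $q_{ik}$ | the same, with first hop $k$ |
| $t_i$, $f_{ik}$ | node rate, link rate | $a_{ik}$ | excess over the best allowed hop |
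| $A$ | cost | $\Delta_{ik}$ | fraction removed from $(i,k)$ |

The network is a directed graph $(\mathcal V,\mathcal L)$ with $N=|\mathcal V|$ nodes and a sink $\odot$. Links leaving the sink carry no traffic and are omitted. Sums over nodes $i$ exclude the sink. A *flow for a demand* $r\ge0$ is a vector $h\ge 0$ of link rates with

$$\sum_k h_{ik}-\sum_l h_{li}=r_i,\qquad i\ne\odot. \tag{1}$$

A *routing* $\phi$ assigns fractions $\phi_{ik}\ge0$ to the links, with $\sum_k\phi_{ik}=1$ for $i\neq\odot$. It *uses* the links with $\phi_{ik}>0$, and these must contain a path from every node to the sink. It is *loop-free* if they contain no directed cycle. For the given demand $R\ge 0$, a routing determines node rates $t$ and a flow $f$ by

$$t_i=R_i+\sum_l t_l\phi_{li},\qquad f_{ik}=t_i\phi_{ik}. \tag{2}$$

The cost $A$ is a function of the link rates, subject to two assumptions.

**(H1)** $A$ is convex and twice continuously differentiable on a bounded convex set $\mathcal D$ that is relatively open in the nonnegative orthant. It tends to infinity at every point of $\overline{\mathcal D}\setminus\mathcal D$.

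**(H2)** The first partial derivatives of $A$ are positive.

In the notation of [1], $\mathcal D=\mathcal F-\mathcal F_\infty$. Assumption (H2) is the sense in which the cost is "increasing" there: it is a hypothesis of Theorem 6.3 of [1], on which that paper's convergence proof relies. The problem is the following.

**Given:** the network, the demand $R$ and the cost $A$.
**Minimize:** $A(f)$.
**Constraint:** $f\in\mathcal D$ is determined by a routing through (2).

Fix a level $A^0$ for which $K=\{f\in\mathcal D: A(f)\le A^0\}$ is nonempty. By (H1), $K$ is compact and convex. Let $\gamma>0$ be a lower bound on $K$ for all first partial derivatives of $A$. Let $M>0$ be an upper bound on $K$ for all second partial derivatives; [1] takes their maximum. The Hessian is positive semidefinite, so $M$ also bounds its entries in absolute value. Hence

$$\|\nabla A(x)-\nabla A(y)\|_\infty\le M\|x-y\|_1,\qquad x,y\in K. \tag{3}$$

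## IV. The Distributed Algorithm and Its Convergence

### A. Marginal Costs and Blocking

Fix a step size $\eta>0$. Let $\phi$ be loop-free with flow $f\in\mathcal D$, and put $c=\nabla A(f)$. Working upstream from $v_\odot=0$, the nodes compute

$$q_{ik}=c_{ik}+v_k,\qquad v_i=\sum_k\phi_{ik}q_{ik}. \tag{4}$$

Thus $v_i\ge0$. This quantity is written $\partial A^\phi/\partial R_i$ in [1]. Call a link $(l,j)$ *blocking* if

$$\phi_{lj}>0,\qquad v_l\le v_j,\qquad f_{lj}\ge\eta\,(q_{lj}-v_l). \tag{5}$$

The last condition is (36) of [1], multiplied through by the rate of the sending node. A node is *blocked* if some path of used links from it to the sink contains a blocking link. Let $B_i$ be the set of blocked out-neighbors $k$ of $i$ with $\phi_{ik}=0$.

### B. The Routing Update

Node $i$ picks an out-neighbor $k_i$ that minimizes $q_{ik}$ over $k\notin B_i$, breaking ties arbitrarily. It sets $a_{ik}=q_{ik}-q_{ik_i}$ and

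$$\Delta_{ik}=\begin{cases}0,& k\in B_i\cup\{k_i\},\\ \min(\phi_{ik},\ \eta a_{ik}/t_i),&\text{otherwise.}\end{cases} \tag{6}$$

When $t_i=0$, the quotient is $\infty$ if $a_{ik}>0$, and may be given any value in $[0,\infty]$ if $a_{ik}=0$. The next routing $\phi'=\Gamma(\phi)$ is

$$\phi'_{ik}=\phi_{ik}-\Delta_{ik}\quad(k\ne k_i),\qquad \phi'_{ik_i}=\phi_{ik_i}+\sum_k\Delta_{ik}. \tag{7}$$

We record three consequences of these definitions:

$$q_{ik_i}\le v_i,\quad\text{and hence}\quad a_{ik}\ge q_{ik}-v_i; \tag{8}$$

$$t_i\Delta_{ik}=\min(f_{ik},\eta a_{ik})\quad\text{if } k\notin B_i; \tag{9}$$

$$t_i\Delta_{ik}=\eta a_{ik}\quad\text{if } \phi'_{ik}>0. \tag{10}$$

Inequality (8) holds because $v_i$ is an average of values $q_{ik}$ with $k\notin B_i$. Equation (9) is (6) multiplied by $t_i$. In (10) we have $k\notin B_i$, and both sides vanish if $a_{ik}=0$. If $a_{ik}>0$, then $k\neq k_i$ and $\Delta_{ik}<\phi_{ik}$, so the quotient attains the minimum in (6).

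*Theorem 4.1 (Gallager):* Assume (H2). If $\phi$ is loop-free and its flow lies in $\mathcal D$, then $\Gamma(\phi)$ is a loop-free routing.

*Proof:* Given in Appendix A. ■

### C. Convergence to the Minimum Cost

*Theorem 4.2:* Assume (H1) and (H2). Let $\phi^0$ be a loop-free routing whose flow lies in $K$, and let

$$0<\eta\le[MN^2|\mathcal L|]^{-1}. \tag{11}$$

Then the iterates $\phi^{m+1}=\Gamma(\phi^m)$ are well defined and loop-free, and their flows $f^m$ lie in $K$. The costs $A(f^m)$ are nonincreasing and converge to the minimum cost $A_{\min}$ over all routings, with or without loops.

*Proof:* Given in Appendix B. ■

Since $|\mathcal L|\le N^2$, the value $\eta=[MN^7]^{-1}$ satisfies (11). Theorem 4.2 therefore contains Theorem 6.4 of [1], whose conclusion is written out in equation (D41) there.

## V. Extensions and Variations

The proof of Theorem 4.2 does not depend on this section.

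### A. Speed of Convergence

The inequalities that prove convergence also give a rate.

*Theorem 5.1:* Under the assumptions of Theorem 4.2, every run of the algorithm satisfies $A(f^m)-A_{\min}=O(1/m)$ as $m\to\infty$.

*Proof:* Given in Appendix C. ■

### B. Several Destinations

Suppose there are $J$ destinations, each with its own demand and routing, and that $A$ is a function of the total link rates. Each destination runs its own copy of $\Gamma$ with the common vector $c$, and all copies update simultaneously.

*Theorem 5.2:* In this setting, Theorem 4.2 holds with (11) replaced by $0<\eta\le[MJN^2|\mathcal L|]^{-1}$.

*Proof:* Given in Appendix C. ■

### C. Vanishing Marginal Costs

Theorem 4.2 becomes false if (H2) is weakened to say that $A$ is strictly increasing in each link rate. Take nodes $1,2,3,4,\odot$, with $R_1=R_2=1$ and $R_3=R_4=0$. Let $A$ be a sum of link costs that vanish at rate $0$ and have the following derivatives at rate $x$.

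| $(1,\odot)$ | $(1,3)$ | $(2,\odot)$ | $(2,3)$ | $(3,\odot)$ | $(3,4)$ | $(4,\odot)$ |
|---|---|---|---|---|---|---|
| $1$ | $1+x$ | $2$ | $1$ | $x^2$ | $x^2$ | $9x^2$ |

To meet (H1) on $[0,2)^7$, add $\max(x-1,0)^3/(2-x)$ to each link cost. This term vanishes at all rates that occur below.

Write $s=\phi_{13}$ and $p=\phi_{34}$. Start from $\phi_{23}=0$, $s=1/20$, $p=1/2$, with any $\eta\le1/2$. We claim that every iterate satisfies

$$\phi_{23}=0,\qquad 0<s\le\tfrac1{20},\qquad \tfrac38+\tfrac52s\le p\le\tfrac12 .$$

These conditions imply

$$v_3=\big(10p^3+(1-p)^3\big)s^2\le 9p^2s^2=v_4<s,\qquad q_{3\odot}<q_{34}=10p^2s^2\le ps=f_{34}.$$

So $(3,4)$ is blocking, and $\phi'_{23}=0$. Moreover $s'=s-\eta(s+v_3)>0$ and $0\le p-p'\le10\eta p^2s\le\frac52(s-s')$. This proves the claim by induction. Every iterate therefore costs at least $3$, whereas the routes $1\to\odot$ and $2\to3\to\odot$ together cost $7/3$.

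## VI. Conclusion

We have reproved the convergence theorem of [1], under its assumptions and for a wider range of step sizes, from one cycle decomposition and one flow identity. Two questions are not addressed here.

- The nodes in our analysis update simultaneously from exact marginal costs. It would be useful to know whether an equally short proof covers delayed updates.
- Bound (11) depends on global quantities. A version of Lemma 8.1 that accounts for the lengths of individual cycles might justify larger steps chosen locally.

## References

[1] C. Zhang, J. Kurose, Y. Liu, D. Towsley, and M. Zink, "A distributed algorithm for joint sensing and routing in wireless networks with non-steerable directional antennas." Theorem and equation numbers refer to the version with Appendices A–D.

[2] R. G. Gallager, "A minimum delay routing algorithm using distributed computation," *IEEE Transactions on Communications*, vol. 25, no. 1, pp. 73–85, 1977.

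[3] D. P. Bertsekas, E. M. Gafni, and R. G. Gallager, "Second derivative algorithms for minimum delay distributed routing in networks," *IEEE Transactions on Communications*, vol. 32, no. 8, pp. 911–919, 1984.

[4] Y. Xi and E. M. Yeh, "Node-based optimal power control, routing, and congestion control in wireless networks," arXiv:cs/0605052, 2006.

[5] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proceedings of ICML*, 2002.

[6] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," arXiv:1908.00261, 2019.

[7] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

## VII. Appendix A

*Proof of Theorem 4.1:* Call a link *new* if $\phi'$ uses it and $\phi$ does not. A new link $(i,k)$ has $k=k_i$, so $v_k<q_{ik}\le v_i$ by (H2) and (8).

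Suppose $\phi'$ uses all the links of a directed cycle. Since $v$ cannot decrease strictly all the way around, the cycle has a link $(l,j)$ with $v_l\le v_j$. This link is not new. By (10) and (8),

$$f_{lj}\ge t_l\Delta_{lj}=\eta a_{lj}\ge\eta(q_{lj}-v_l),$$

so it is blocking. The cycle also has a new link, because $\phi$ is loop-free. Walk backward along the cycle from $l$ to the first new link $(i,k)$. Then $k$ is blocked and $\phi_{ik}=0$, so $k\in B_i$. This contradicts $k=k_i$.

Thus the links used by $\phi'$ contain no cycle, and following them from any node leads to the sink. ■

## VIII. Appendix B

We first study a single iteration, starting from a loop-free $\phi$ with $f\in K$. By Theorem 4.1, $\phi'$ is loop-free. Let $t'$ and $f'$ be its node and link rates. By (4) and (7), the *gain* at node $i$ is

$$g_i:=v_i-\sum_k\phi'_{ik}q_{ik}=\sum_k\Delta_{ik}a_{ik}\ge0 .$$

The proof follows three numbers:

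$$\delta=\|f'-f\|_1,\qquad G=\sum_i g_i,\qquad S=\sum_i v_i .$$

Let $h$ be a flow for any demand $r$. Multiplying (1) by $v_i$ and summing gives $r\cdot v=\sum_{i,k}h_{ik}(v_i-v_k)$. Therefore

$$r\cdot v-c\cdot h=\sum_{i,k}h_{ik}(v_i-q_{ik}). \tag{B1}$$

In particular, if $h$ is routed by $\phi$ or by $\phi'$, with node rates $\tau_i$, then

$$r\cdot v-c\cdot h=\begin{cases}0,& \text{if } h_{ik}=\tau_i\phi_{ik},\\ \sum_i\tau_ig_i,& \text{if } h_{ik}=\tau_i\phi'_{ik}.\end{cases} \tag{B2}$$

The first lemma bounds $\delta$. Each of the other three applies the identity to a suitable flow.

*Lemma 8.1:*

$$\delta\le N\sum_{i,k}\min(t_i,t'_i)\,\Delta_{ik}.$$

*Proof:* Let $x=f'-f$, and reverse every link on which $x<0$. Both flows have demand $R$, so $|x|$ has equal inflow and outflow at every node of the resulting directed multigraph. It is therefore a sum of simple directed cycles with positive weights. (Follow arcs of positive value until a node repeats, subtract the least value on the cycle found, and repeat.) A cycle has at most $N$ arcs, so $\delta$ is at most $N$ times the total weight.

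Links with $x<0$ are used by $\phi$, and links with $x>0$ are used by $\phi'$. Both routings are loop-free, so each cycle contains links of both kinds. It thus has a node $i$ where a reversed link is followed by an unreversed one. In the original graph, both of these links leave $i$. Charge the weight of the cycle to one such node.

Writing $y^+=\max(y,0)$, the total charge to $i$ is at most each of the two sums

$$\sum_k(t_i\phi_{ik}-t'_i\phi'_{ik})^+\qquad\text{and}\qquad\sum_k(t'_i\phi'_{ik}-t_i\phi_{ik})^+ .$$

If $t_i\le t'_i$, the first is at most $t_i\sum_k(\phi_{ik}-\phi'_{ik})^+=t_i\sum_k\Delta_{ik}$. If $t'_i\le t_i$, the second is at most $t'_i\sum_k(\phi'_{ik}-\phi_{ik})^+=t'_i\sum_k\Delta_{ik}$. Summing over $i$ proves the lemma. ■

*Lemma 8.2:* The flow $f'$ lies in $K$, and $A(f')\le A(f)-M\delta^2/2$.

*Proof:* By (B2) with demand $R$, we have $c\cdot(f-f')=\sum_it'_ig_i$. Apply Cauchy–Schwarz to Lemma 8.1, using $\min(t_i,t'_i)^2\le t_it'_i$. Together with (9) and (11), this gives

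$$\delta^2\le N^2|\mathcal L|\sum_{i,k}t_it'_i\Delta_{ik}^2\le\eta N^2|\mathcal L|\sum_it'_ig_i\le\frac{c\cdot(f-f')}{M}. \tag{B3}$$

We may assume $\delta>0$. Put $f(\lambda)=f+\lambda(f'-f)$, and let $\bar\lambda$ be the largest $\lambda\in[0,1]$ with $f(\lambda)\in K$. For $0\le\lambda\le\bar\lambda$, the point $f(\lambda)$ lies in $K$ by convexity, so (3) and (B3) give

$$\frac{d}{d\lambda}A(f(\lambda))\le c\cdot(f'-f)+\lambda M\delta^2\le-(1-\lambda)M\delta^2 .$$

If $\bar\lambda<1$, this derivative is negative at $\bar\lambda$. Since $\mathcal D$ is relatively open in the orthant, $f(\lambda)$ then stays in $K$ slightly beyond $\bar\lambda$, a contradiction. Hence $\bar\lambda=1$, and integrating over $[0,1]$ proves the lemma. ■

Since $f'\in K$, the quantities $c'$, $v'$ and $S'$ belonging to $\phi'$ are defined.

*Lemma 8.3:* $S'\le S-G+N^2M\delta$.

*Proof:* Place one unit of demand at every non-sink node and route it by $\phi'$. Let $h$ be the resulting flow and $\tau_i$ its node rates. Then $1\le\tau_i\le N$, because no traffic visits a node twice. In particular $\|h\|_1\le N^2$. The second case of (B2) gives

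$$c\cdot h=S-\sum_i\tau_ig_i\le S-G .$$

The first case, with $\phi'$, $c'$, $v'$ in place of $\phi$, $c$, $v$, gives $c'\cdot h=S'$. Finally, $(c'-c)\cdot h\le N^2M\delta$ by (3). ■

*Lemma 8.4:* If $2\delta<\eta\gamma$, then every flow $f^*\in\mathcal D$ for the demand $R$ satisfies

$$A(f)-A(f^*)\le\|f^*\|_1\,(G+2\delta/\eta).$$

*Proof:* Every link satisfies $t_i\Delta_{ik}\le2\delta$. This is trivial for $k=k_i$. For other $k$ it follows from

$$t_i\Delta_{ik}=(f_{ik}-f'_{ik})+\phi'_{ik}(t'_i-t_i),\qquad t'_i-t_i=\sum_j(f'_{ij}-f_{ij}).$$

By (9), (8) and (5), a blocking link $(l,j)$ would have

$$t_l\Delta_{lj}\ge\eta(q_{lj}-v_l)\ge\eta c_{lj}\ge\eta\gamma>2\delta .$$

So no link is blocking, and $k_i$ minimizes $q_{ik}$ over all out-neighbors of $i$. By (10), $a_{ij}\le2\delta/\eta$ whenever $\phi'_{ij}>0$. Hence, for every link $(i,k)$,

$$v_i-q_{ik}\le v_i-q_{ik_i}=g_i+\sum_j\phi'_{ij}a_{ij}\le G+2\delta/\eta .$$

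Now use convexity, the equality $c\cdot f=R\cdot v$ from (B2), and (B1) with $h=f^*$:

$$A(f)-A(f^*)\le c\cdot(f-f^*)=\sum_{i,k}f^*_{ik}(v_i-q_{ik})\le\|f^*\|_1(G+2\delta/\eta).$$

■

*Proof of Theorem 4.2:* By Theorem 4.1, Lemma 8.2 and induction, every $\phi^m$ is loop-free and every $f^m$ lies in $K$. Let $\delta_m$, $G_m$ and $S_m$ refer to the iteration that starts from $\phi^m$.

Since $A$ is bounded on $K$, Lemma 8.2 shows that $A(f^m)$ decreases to a finite limit $A_\infty$ and that $\delta_m\to0$. Next, $\liminf G_m=0$. Otherwise Lemma 8.3 would force $S_m\to-\infty$, although $S_m\ge0$. Applying Lemma 8.4 along a subsequence on which $G_m\to0$ gives $A_\infty\le A(f^*)$ for every flow $f^*\in\mathcal D$ for the demand $R$.

To see that a routing attains $A_\infty$, take a limit point $(\bar\phi,\bar f)$ of $(\phi^m,f^m)$. The links used by $\bar\phi$ are all used by some one $\phi^m$, so $\bar\phi$ is a loop-free routing. Equations (2) pass to the limit, so its flow is $\bar f\in K$. Thus $A_\infty=A(\bar f)=A_{\min}$. ■

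## IX. Appendix C

*Proof of Theorem 5.1:* Put $e_m=A(f^m)-A_{\min}$. Choose $T_0\ge1$ such that $2\delta_m<\eta\gamma$ for all $m\ge T_0$, and let $T\ge T_0$. Sum Lemma 8.4 over $T\le m<2T$ with $f^*=\bar f$, and bound $\sum G_m$ by Lemma 8.3. Since $e_m$ is nonincreasing,

$$Te_{2T}\le\|\bar f\|_1\Big(S_T+(N^2M+2/\eta)\sum_{m=T}^{2T-1}\delta_m\Big).$$

Here $S_T\le N^2\max_K\|\nabla A\|_\infty$. By Lemma 8.2 and Cauchy–Schwarz, the last sum is at most $\sqrt{2Te_T/M}$. So $y_T=Te_T$ satisfies

$$y_{2T}\le C(1+\sqrt{y_T})\le C+C^2/2+y_T/2$$

for a constant $C$ independent of $T$. Hence $y_T$ is bounded along $T=T_0,2T_0,4T_0,\dots$. Monotonicity of $e_m$ then gives $e_m=O(1/m)$. ■

*Proof of Theorem 5.2:* Theorem 4.1, identities (B1) and (B2), and Lemma 8.1 apply to each destination separately, with the links leaving that destination omitted. Define $\delta$, $G$ and $S$ by summing over the destinations. The total flows then satisfy $\|f'-f\|_1\le\delta$.

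The Cauchy–Schwarz step in (B3) now has at most $J|\mathcal L|$ terms. The smaller step size absorbs the factor $J$, so Lemma 8.2 holds as stated. Summing the proof of Lemma 8.3 over the destinations gives $S'\le S-G+JN^2M\delta$. In Lemma 8.4, the bound on $v_i-q_{ik}$ holds for each destination. Summing (B1) over the destinations gives the same conclusion for any $f^*\in\mathcal D$ that is a sum of flows for the $J$ demands. The proof of Theorem 4.2 now applies, with limit points taken jointly over the destinations. ■
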